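# Long Term Memory with Quadratically Many Assemblies in a Sparse Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legenstein, Maass, Papadimitriou and Vempala showed that one stimulus, presented to an unused random network with $K$-winners-take-all inhibition and strong enough Hebbian plasticity, creates a stable assembly. We prove that a network of $n$ cells can do this $c(n/K)^2$ times in succession, with no weight normalization. With a suitable ceiling on the weights, $c$ can be any constant below $\ln\frac{5+\sqrt2}{4}\approx0.472$. Every assembly is final after two steps, the assemblies are nearly disjoint, and each is recalled exactly after all the others have been stored. We assume $K=\lceil n^\kappa\rceil$ with $\frac12\le\kappa<1$, a synapse probability $p$ with $\ln^5n\le Kp\le n^{o(1)}$, independent random stimuli of expected size $K$ among $n$ sensory cells, and synapses that reach their ceiling in one update. Two mechanisms limit $c$: (1) unused synapses run short, and (2) cells that have fired often become more likely to fire. For $\kappa>\frac12$ and the ceilings we consider, our range of $c$ is the largest in which the error terms of the theorem are polynomially small.

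**Keywords and phrases** Brain computation, long term memory, assemblies, capacity

## 1 Introduction

How many memories can one brain area form? Recordings in the human medial temporal lobe suggest that a familiar person or place is represented by an assembly of cells, and that a cell can take part in more than one representation [10]. A new assembly must therefore be built from cells and synapses that earlier memories have already changed.

Legenstein, Maass, Papadimitriou and Vempala [11] model the creation of an assembly as follows. A stimulus fires repeatedly into a random directed graph of $n$ cells. At step $t$ the set $A(t)$ of the $K$ cells with the largest input fires, and synapses are strengthened at a Hebbian rate $\beta$, up to a ceiling $B$. Their main theorem [11, Theorem 3] says that $A(t)$ retains a constant fraction of $A(1)$. It also says that, for large enough $\beta$ and $B$, the size of $A(t)\setminus A(t-1)$ decays geometrically, up to $o(K)$. All weights start at 1, so this is a theorem about the first memory of the area.

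Papadimitriou and Vempala [12] extended convergence to small plasticity. Dabagia, Papadimitriou and Vempala [3] treated noisy stimuli and the creation of a second assembly. For a fixed stimulus, their theorem gives no new winners after $O(\log K)$ steps, once $\beta$ exceeds about $(\sqrt2-1)\sqrt{2\ln(n/K)/Kp}$. The constant $\sqrt2-1$, and the comparison of old winners with new ones that produces it, come from this line of work. The same authors [4] form assemblies for a sequence of up to $n/2K$ stimuli, normalizing the weights between rounds. We know of no earlier formation theorem in this model for more stimuli than that.

In this paper we prove that the conclusions of [11] hold, in a stronger form, for each of $c(n/K)^2$ successive random stimuli. We work with sparse connectivity, $K\ge\sqrt n$, and synapses that saturate in one update; Section 2 has the exact assumptions. Write the ceiling as $B=1+b\sqrt{2\ln(n/K)/Kp}$, with a constant $b>\sqrt2-1$. The condition on $c$ is

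$$1-e^{-c}<\min\Big\{1-\frac{\sqrt2-1}{b},\ \frac1{4b}\Big\}.$$

Under this condition every presentation converges exactly at its second step, and keeps all but a polynomially small fraction of $A(1)$. At the end, every assembly can still be recalled exactly (Theorem 3). The best choice is $b=\sqrt2-\frac34$. For $K=\sqrt n$ it gives $0.47n$ assemblies, whereas $n/2K=\sqrt n/2$.

The two terms of the minimum have simple meanings. After $c(n/K)^2$ presentations, a fraction $q\approx1-e^{-c}$ of the synapses is saturated. A winner profits only from the others, and it needs $b(1-q)>\sqrt2-1$ to keep its place. Moreover, a cell that has won more than its share has more saturated synapses, so it tends to win again. Differences between cells start at about $(n/K)^{-1/2}$, and we show that this feedback multiplies them by $(n/K)^{2bq+o(1)}$. They stay small while $2bq<\frac12$. Theorem 7 gives lower bounds for both effects.

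### Capacity of Assemblies and Willshaw's Model

Quadratic capacity with two-valued synapses is familiar from the associative memory of Willshaw, Buneman and Longuet-Higgins [13]; see [8] for rigorous thresholds. There the stored patterns are drawn independently and imposed on the network. Here the network selects each pattern itself, using the weights left by all earlier patterns. The resulting feedback resembles that of the urn models in [5], and controlling it is our main task. The capacity of networks that select their own assemblies has been studied numerically by Xie, Li and Rangamani [15].

## 2 The Model

We use the model of [11], with many stimuli.

- There are $n$ *memory cells* and $n$ *sensory cells*. Each *recurrent* synapse (between distinct memory cells) and each *afferent* synapse (from a sensory cell to a memory cell) is present independently with probability $p$.
- The *stimuli* $S^1,S^2,\dots$ are independent. Each contains every sensory cell independently with probability $K/n$.
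- A *presentation* starts with the memory area silent. The stimulus then fires repeatedly, producing sets $A(1),A(2),\dots$ for at least three steps. Here $A(t)$ consists of the $K$ memory cells with the largest total weight from the stimulus and from $A(t-1)$.
- Ties are broken by a random order drawn for each presentation. Equivalently, cell $j$ adds to its inputs an independent noise $\xi_j$, uniform on a subinterval $[0,\xi_{\max}]$ of $[0,1)$ too short to reverse any strict inequality.
- *Plasticity.* Weights start at 1. If $j$ fires one step after $i$, the synapse $(i,j)$ gains $\beta$, up to the ceiling $B$. We take $\beta\ge B-1$, so a synapse is either *weak* (weight 1) or *strong* (weight $B$). Weights are never reset or normalized.

Throughout, $\kappa\in[\frac12,1)$ and $b>\sqrt2-1$ are constants, and

$$K=\lceil n^\kappa\rceil,\quad N=\frac nK,\quad \ell=\ln N,\quad D=Kp,\quad u=\sqrt{2D\ell},\quad \gamma=\frac uD,\quad B=1+b\gamma .$$

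We assume $\ln^5n\le D\le n^{o(1)}$. Thus $N\le K$, $u=\Omega(\ln^3n)$ and $\gamma=O(\ln^{-2}n)$.

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\tilde O(x)$ for a quantity of absolute value at most $n^{o(1)}x$. All estimates are uniform over the cells and weight configurations in question.

By Chernoff bounds, the graph has the following properties w.o.p., and we fix such a graph. All afferent and recurrent in-degrees and out-degrees are $ND(1+O(N^{-1/2}))$. Two memory cells have at most $2D^2$ common in-neighbors in each area. There are at most $2D^2$ paths of length two from any cell to any memory cell, itself included.

## 3 The Poissonized System

We first study a simpler system in which all inputs are independent Poisson variables. In this section the weights are fixed, and probabilities refer to the next presentation.

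We use the standard tail estimates for a variable $Z$ that is Poisson, or binomial with success probability $1/N$. If its mean is $O(D)$, then w.o.p. it is within $D^{3/4}$ of its mean. If its mean is $D+o(u)$, then for bounded $x\ge0$,

$$\Pr(Z\ge D+xu)=N^{-x^2+o(1)},\qquad \Pr(Z\le D-xu)=N^{-x^2+o(1)}.\tag{1}$$

Let $G(\theta;a,r)=\Pr(X^0+BX^1+\xi>\theta)$, where $X^0,X^1$ are independent Poisson variables with means $a(1-r)$ and $ar$. The first lemma measures how much a cell gains from having a larger fraction $r$ of strong synapses.

▶ **Lemma 1.** *Let $a=D(1+O(N^{-1/2}))$, $0\le r\le\frac12$ and $\theta=D+(1+br+o(1))u$. Then $G=N^{-1+o(1)}$, and moving $\theta$ by $O(1)$ multiplies $G$ by $1+O(\gamma)$. For $r>0$,*

$$\partial_r\ln G=(2b+o(1))\ell+O\big(\sqrt{\ell/r}\big).$$

**Proof.** Fix $\xi$ and absorb it into $\theta$. Let $X$ be Poisson with mean $a$ and mass function $f$. Let $\zeta_1,\zeta_2,\dots$ be independent Bernoulli($r$) variables, and put $W_x=x+(B-1)(\zeta_1+\dots+\zeta_x)$. Then $G=\Pr(W_X>\theta)$.

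Let $x_0=\lfloor\theta/(1+(B-1)r)\rfloor=D+(1+o(1))u$ and $w=\lceil\ln^{7/4}n\rceil$. By Hoeffding's inequality, w.o.p. every $W_x$ with $x\le2D$ is within $(B-1)\sqrt D\ln n=o(w)$ of its mean. So the increasing sequence $W_x$ crosses $\theta$, and comes within $O(1)$ of it, only in the window $|x-x_0|\le w$.

For $x=x_0+o(u)$ we have $f(x+1)/f(x)=1-(1+o(1))\gamma$. Since $\gamma w\to0$ and $\gamma u\to\infty$, the function $f$ is $(1+o(1))f(x_0)$ throughout the window, and

$$G=(1+o(1))\Pr(X\ge x_0)=(1+o(1))f(x_0)/\gamma.$$

With (1) this gives the first claim. It also gives, up to a negligible term,

$$\Pr(W_X\in H)=(1+o(1))\,\gamma G\cdot\mathsf E|\{x:W_x\in H\}|\tag{2}$$

for every interval $H$ within $O(1)$ of $\theta$. The expectation is $O(1)$, which proves the second claim.

Differentiating the Poisson laws gives $\partial_rG=a\Pr(W_X\in H)$ with $H=(\theta-B,\theta-1]$. Let $Z=\zeta_1+\dots+\zeta_{x_0-w}$, and condition on the later $\zeta_i$. For each $x\ge x_0-w$ there is a unique integer $k_x$ such that $W_x\in H$ exactly when $Z=k_x$. These integers decrease with gaps $1/(B-1)+O(1)$, and w.o.p. the first one exceeds $Z$. The law of $Z$ is unimodal, with largest mass $O((Dr)^{-1/2})$. Comparing each mass $\Pr(Z=k_x)$ with the masses in the adjacent gaps, we find that the expectation in (2) is $(1+o(1))(B-1)+O((Dr)^{-1/2})$. The last claim follows because $D\gamma^2=2\ell$. ◀

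We now relate this system to the real one. Let $Na_j$ be the afferent in-degree of memory cell $j$. Let $q_j$ and $q_j'$ be the fractions of its incoming afferent and recurrent synapses that are strong. Assume that all $q_j$ equal $q+o(1)$ for some $q\le\frac25$.

Let $X_j^0,X_j^1$ count the weak and strong synapses from the stimulus to $j$, so the first input of $j$ is $I_j=X_j^0+BX_j^1+\xi_j$. A level $\theta=D+(1+bq+o(1))u$ is called *admissible*, and we write $A_\theta=\{j:I_j>\theta\}$. A random set $A$ is *local* if $A\subseteq A_\theta$ for an admissible $\theta$, and the event $i\in A$ is decided by $X_i^0,X_i^1$ and independent noise private to $i$. By (1), $\pi_i=\Pr(i\in A)=\tilde O(1/N)$.

Given a local set $A$, the *profile* of $j$ consists of its noise and four counts: $X_j^0,X_j^1$, and the numbers $Y_j^0,Y_j^1$ of weak and strong synapses from $A$ to $j$. In the *ideal profile* $\hat V_j$ the noise and the four counts are independent. The counts are Poisson, with means

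$$a_j(1-q_j),\qquad a_jq_j,\qquad\sum_{(i,j)\text{ weak}}\pi_i,\qquad\sum_{(i,j)\text{ strong}}\pi_i ,$$

where the sums are over recurrent synapses. For a set $\mathcal E$ of profiles, let $\rho_j(\mathcal E)$ be the probability that $\hat V_j$ can be brought into $\mathcal E$ by changing each count by at most $2\ln n$. For a sensory cell, both profiles are just the indicator that it is active, and $\rho$ is the ordinary probability.

▶ **Lemma 2.** *Let $A$ be local and let $F$ be a set of $O(1)$ cells. For $j\in F$, let $V_j$ be its profile with the synapses from $F$ omitted. Then for any sets $\mathcal E_j$,*

$$\Pr(V_j\in\mathcal E_j\text{ for all }j\in F)=\prod_{j\in F}\Pr(\hat V_j\in\mathcal E_j)+\tilde O(1/N)\prod_{j\in F}\rho_j(\mathcal E_j)+n^{-\omega(1)} .$$

The proof is in the Appendix. The lemma allows any placement of the strong synapses, so it applies however they depend on the past. We use it together with two elementary facts.

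*Smoothness.* The derivative of $\Pr(\hat V_j\in\mathcal E)$ in one of the four means is the change in this probability caused by adding 1 to that count. Its absolute value is therefore at most $\rho_j(\mathcal E)$.

*Counting.* Suppose that, for every fixed $k$, any $k$ given cells all lie in a random set $Z$ with probability $\tilde O(\rho^k)$. Then for a fixed set $R$, w.o.p. $|R\cap Z|=\tilde O(1+\rho|R|)$. If $\rho|R|\le n^{-\Omega(1)}$, then w.o.p. $|R\cap Z|\le\ln n$. Both follow from Markov's inequality applied to $\binom{|R\cap Z|}k$.

## 4 The Full System

Let $A^\mu(t)$ be the set that fires at step $t$ of the presentation of $S^\mu$. Define

$$c^*(b)=-\ln\Big(1-\min\Big\{1-\frac{\sqrt2-1}b,\ \frac1{4b}\Big\}\Big).$$

Its maximum is $\ln\frac{5+\sqrt2}4<\frac12$, attained at $b=\sqrt2-\frac34$.

▶ **Theorem 3.** *In the model of Section 2, let $0<c<c^*(b)$, and present $m=\lfloor c(n/K)^2\rfloor$ stimuli in turn. There is a constant $\eta>0$ such that the following hold w.o.p.*

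1. *For every $\mu\le m$, the sets $A^\mu(t)$ with $t\ge2$ are all equal to one set $A^\mu$, and $|A^\mu\setminus A^\mu(1)|\le KN^{-\eta}$.*
2. *Any two of the assemblies share at most $n^{o(1)}K^2/n$ cells. For every $\mu\le m$, each cell lies in $\mu/N\pm N^{1-\eta}$ of the first $\mu$ assemblies.*
3. *If any one stimulus $S^\mu$ is presented again after all $m$ presentations, then exactly $A^\mu$ fires at every step $t\ge2$.*

The proof shows that the weights stay evenly spread over the cells. After $\mu$ presentations we call $s=\mu/N^2\le c$ the *load*, and write

$$q=q(s)=1-e^{-s},\qquad h=b(1-q).$$

The condition $c<c^*(b)$ lets us fix positive constants

$$\alpha<\tfrac12-2bq(c),\qquad g=\min\{1,\ be^{-c}+1-\sqrt2\},\qquad d=g^2/10,\qquad\delta=d^2.$$

Let $\Delta=\max_{j,k}|q_j-q_k|$, $\Delta'=\max_{j,k}|q'_j-q'_k|$ and $\Sigma=\Delta+\Delta'+N^{-1/2}$. The weights are *regular* if $\Delta,\Delta'\le N^{-\alpha}$ and all $q_j,q_j'$ are within $s/\ell+N^{-1/3}$ of $q$. The next three lemmas concern one presentation that starts from regular weights.

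If a set $A$ fires at the first step, the second input of $j$ is

$$J_j(A)=I_j+(B-1)X_j^0\,\mathbf 1_{j\in A}+Y_j^0(A)+BY_j^1(A).$$

This is increasing in $A$. We first replace the competition between cells by fixed thresholds.

▶ **Lemma 4.** *There are admissible levels $\theta_1^+\le\theta_1^-$, and levels $\theta_2^+\le\theta_2^-$ of the form $2D+(2bq+\tau)u$ with $\sqrt2+d\le\tau\le1+h-d$, such that the sets*

$$A^\pm=A_{\theta_1^\pm},\qquad C^\pm=\{j:J_j(A^\pm)>\theta_2^\pm\}$$

*have expected size $K+\tilde O(\sqrt K)$. W.o.p. the $K$-th largest input $\theta_t$ at step $t=1,2$ lies in $(\theta_t^+,\theta_t^-]$, and hence $A^-\subseteq A(1)\subseteq A^+$ and $C^-\subseteq A(2)\subseteq C^+$.*

**Proof.** *Choice of levels.* Take $k_0=n^{o(1)}\sqrt K$ and then $k_1=n^{o(1)}k_0$, with exponents tending to zero slowly enough. The noise makes all expectations continuous in the levels. Choose $\theta_1^\pm$ so that $\mathsf E|A^\pm|=K\pm k_0$. These levels are admissible by (1). Lemma 2, smoothness and $K\ge N$ give

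$$\Pr(j\in A^\pm)=G(\theta_1^\pm;a_j,q_j)+\tilde O(N^{-2})=\big(1+\tilde O(\Delta+N^{-1/2})\big)/N.\tag{3}$$

Consequently the ideal recurrent means of every cell are $D(1-q_1')+\tilde O(\Sigma)$ and $Dq_1'+\tilde O(\Sigma)$.

Put $x_j=(X_j^0+X_j^1-D)/u$ and $y_j(A)=(Y_j^0(A)+Y_j^1(A)-D)/u$. By Lemma 2, w.o.p. all weak counts are $(1-q)D+o(D)$ and all strong counts are $qD+o(D)$. So for every $A$ between $A^-$ and $A^+$,

$$I_j=D+(bq+x_j+o(1))u,\qquad J_j(A)=2D+\big(2bq+x_j+y_j(A)+h\mathbf 1_{j\in A}+o(1)\big)u.\tag{4}$$

Consider a second level with parameter $\tau$ in the stated range. By (1) and Lemma 2,

$$\Pr(j\in C^\pm\setminus A^\pm)\le N^{-\tau^2/2+o(1)},\qquad\Pr(j\in A^\pm\setminus C^\pm)=N^{-1-(1+h-\tau)^2+o(1)}.\tag{5}$$

The first bound is an equality when $\tau<2$, as one sees by taking $x_j$ and $y_j$ near $\tau/2$. The same bounds hold for the corresponding $\rho_j$, and both are $\tilde O(N^{-1-\delta})$ throughout the range.

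At $\tau=\sqrt2+d$ the first probability is at least $N^{-1-2d}$, and it dominates the second because $(g-d)^2>2d$. At $\tau=1+h-d$ the second is $N^{-1-\delta+o(1)}$ and dominates the first. Since $KN^{-2d}\gg k_1$, there are levels in between with $\mathsf E|C^\pm|=K\pm k_1$.

*Concentration.* Let $T$ be the set of cells with $x_j\ge1-o(1)$ or $x_j+y_j(A^+)\ge\sqrt2$. By (4), we can choose the $o(1)$ so that w.o.p. $T$ contains every cell with $I_j>\theta_1^+-1$ or $J_j(A^+)>\min\theta_2^\pm-1$. By Lemma 2, any $k$ given cells lie in $T$ with probability $\tilde O(N^{-k})$. By counting, w.o.p. $|T|=\tilde O(K)$ and every cell of either area has $\tilde O(1)$ out-neighbors in $T$.

We use the moment inequality of [1, Theorem 2]. Let $Z$ be a function of independent variables, and let $Z_v$ be its value when variable $v$ is resampled. Let $V$ be the conditional expectation of $\sum_v(Z-Z_v)^2$ given the original variables. Then $\|Z-\mathsf EZ\|_k\le4\sqrt{k\|V\|_{k/2}}$ for $k\ge2$.

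Take $Z=|A^\pm|$ or $|C^\pm|$. The properties of $T$ hold w.o.p. both before and after resampling. Resampling a sensory cell changes $A^\pm$ only at its out-neighbors in one of the two versions of $T$, hence at $\tilde O(1)$ cells. It changes $C^\pm$ only at these cells, or at cells in a version of $T$ that are out-neighbors of them or of the sensory cell. That is again $\tilde O(1)$ cells. Resampling the noise of $j$ likewise changes $\tilde O(1)$ cells, and none unless $j\in T$. Finally, a silent sensory cell changes state with probability only $1/N$.

Hence $V=\tilde O(|S|+n/N+|T|)=\tilde O(K)$ w.o.p., where $S$ is the stimulus. Since $V\le2n^3$ always, we get $Z=\mathsf EZ+\tilde O(\sqrt K)$ w.o.p. The same argument applies to the size of any local subset of $A^+$.

*Conclusion.* By the choice of $k_0$, w.o.p. $|A^-|<K<|A^+|$ and $|A^+\setminus A^-|\le3k_0$. This locates $\theta_1$. Only $\tilde O(k_0)$ cells of $T$ have $J_j(A^-)\ne J_j(A^+)$. So, by the choice of $k_1$, more than $K$ of the values $J_j(A(1))$ exceed $\theta_2^+$ and fewer than $K$ exceed $\theta_2^-$. This locates $\theta_2$, and shows that $\theta_2^+\le\theta_2^-$. ◀

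▶ **Lemma 5.** *W.o.p. the set $A(1)\triangle A(2)$ has $\tilde O(KN^{-\delta})$ cells, every cell has at most $2\ln n$ in-neighbors in it, and $A(t)=A(2)$ for all $t\ge2$.*

**Proof.** By (4) and Lemma 4, a cell of $A(1)\setminus A(2)$ has $x_j\ge1-o(1)$ and $y_j(A^-)\le-d+o(1)$. A cell of $A(2)\setminus A(1)$ has $x_j+y_j(A^+)\ge\sqrt2+d-o(1)$. For each of these two conditions, Lemma 2 shows that $k$ given cells all satisfy it with probability $\tilde O(N^{-(1+\delta)k})$. Counting gives the first two claims.

Replacing $A(1)$ by $A(2)$ therefore changes every input by $O(\ln n)=o(u)$. After step 2, all synapses from $A(1)$ to $A(2)$ are strong. This raises the input of each cell of $A(2)$ by $(h+o(1))u$, while the other cells gain nothing. So $A(3)=A(2)$. From then on the same cells fire, and only their incoming weights can grow. ◀

Thus, w.o.p., the presentation makes strong exactly the synapses from $S$ to $A(1)\cup A(2)$ and from $A(1)\cup A(2)$ to $A(2)$. We need the probabilities of these events accurately, because later presentations amplify any error. Let $\chi=1$ if $s<N^{-\alpha/2}$ and $\chi=0$ otherwise, and put

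$$\varepsilon=K^{-1/2}+(N^{-\delta}+\chi)\Sigma,\qquad G_j=G(\theta_1^+;a_j,q_j),\qquad\tilde G_j=G(\theta_1^+-1;a_j,q_j).$$

▶ **Lemma 6.** *There are numbers $\varphi=\tilde O(N^{-1-\delta})$ and $\psi$, the same for all cells, such that:*

1. *$\Pr(j\in A(2))=G_j+\tilde O(\varepsilon/N)$.*
2. *A weak afferent synapse into $j$ becomes strong with probability $(\tilde G_j+\varphi)/N+\tilde O(\varepsilon/N^2)$.*
3. *A weak recurrent synapse whose reverse is absent becomes strong with probability $\psi+\tilde O\big((\Delta+N^{-1/2}+\varepsilon)/N^2\big)$.*
4. *Every weak synapse becomes strong with probability $(1+O(\gamma))/N^2$.*

**Proof.** Write $\approx$ for equality up to $\tilde O(\varepsilon/N)$, and note that $\varepsilon\ge1/N$. Let $\mathcal A^-\subseteq\mathcal A^+$ and $\mathcal C^-\subseteq\mathcal C^+$ be the sets of profiles that define $A^\pm$ and $C^\pm$.

By (5) and smoothness, changing the means by $\tilde O(\Sigma)$ changes the ideal probabilities of $\mathcal C^\pm\setminus\mathcal A^\pm$ and $\mathcal A^\pm\setminus\mathcal C^\pm$ by $\tilde O(N^{-1-\delta}\Sigma)\approx0$. So, up to $\approx$, these probabilities do not depend on $j$. The same holds if a count is first increased by 1. Since $\mathcal A^\pm$ does not involve the recurrent counts, we may give all cells the recurrent means $D(1-q_1')$ and $Dq_1'$, for both signs. Call the resulting law $P_j$.

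We claim that

$$P_j(\mathcal A^+\setminus\mathcal A^-)\approx0,\qquad P_j(\mathcal C^\pm)\approx G_j.\tag{6}$$

The first statement holds on average over $j$, by Lemmas 2 and 4. If $\chi=1$, smoothness extends it to each $j$. If $\chi=0$, regularity gives $q_j\ge s/2$, so the afferent means of any two cells agree within a factor $1+O(N^{-\alpha/2})$. Their probabilities for counts up to $2D$ then agree within a factor 2, which again extends the statement to each $j$. Next, $P_j(\mathcal C^\pm)-P_j(\mathcal A^\pm)$ is independent of $j$ up to $\approx$, and its average is $\approx0$ by Lemma 4. This proves (6), and part 1 follows.

Increasing a weak count by 1 multiplies the probability of any event by at most 4, up to a negligible term. Indeed, that count has mean at least $D/2$ and is w.o.p. below $2D$. Hence, by (6), $\mathcal A^+\setminus\mathcal A^-$ and $\mathcal C^+\setminus\mathcal C^-$ have probability $\approx0$ after such an increase too.

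For part 2, consider the synapse $(v,j)$. W.o.p. the event in question lies between the two events $\{v\in S,\ j\in A^\pm\cup C^\pm\}$. By Lemma 2 these have probability

$$\tfrac1N P_j\big(\mathcal A^\pm\cup\mathcal C^\pm\text{ after increasing }X^0\text{ by }1\big)+\tilde O(\varepsilon/N^2).$$

The two signs agree within this error. For the plus sign, $\mathcal A^+$ contributes $\tilde G_j$ and $\mathcal C^+\setminus\mathcal A^+$ contributes $\varphi$.

For part 3, consider the synapse $(i,j)$. The bounding events are $\{i\in A^\pm\cup C^\pm,\ j\in C^\pm\}$. Their probabilities are

$$P_i(\mathcal A^\pm)\,P_j(\mathcal C^\pm\text{ after increasing }Y^0\text{ by }1)+P_i(\mathcal C^\pm\setminus\mathcal A^\pm)\,P_j(\mathcal C^\pm)+\tilde O(\varepsilon/N^2).$$

Every factor is $\tilde O(1/N)$. By (3) and the above, it varies with the cell and the sign by $\tilde O((\Delta+N^{-1/2}+\varepsilon)/N)$.

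For part 4, the event that both endpoints lie in $S\cup A(1)$ has probability $(1+O(\gamma))/N^2$, by (3) and Lemmas 1 and 2. It differs from the event in question only when both endpoints fire and one lies in $A(1)\triangle A(2)$. By Lemma 2 and the conditions in the proof of Lemma 5, this has probability $\tilde O(N^{-2-\delta})$. ◀

**Proof (of Theorem 3, parts 1 and 2).** We split each quantity into a drift and a martingale, as in the differential equation method [14]. Freedman's inequality [7] says that a martingale with increments bounded by $R$ and total conditional variance at most $\sigma^2$ ever moves by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2Rx/3))$.

Stop the process when the weights first become irregular. Stop it also, discarding that presentation, if one of the w.o.p. events above fails. This second kind of stop has negligible probability. We show that w.o.p. the weights are regular up to and including the stopping time, which excludes the first kind.

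In one presentation, $q_j$ and $q_j'$ change by $O(1/N)$, and they change at all with probability $O(1/N)$. So all their martingale parts are $\tilde O(N^{-1/2})$ w.o.p. By Lemma 6(4), the drift of $q_j$ is $(1-q_j)(1+O(\gamma))/N^2$, and similarly for $q'_j$. Gronwall's inequality gives

$$q_j,\ q_j'=q(s)+O(\gamma s)+\tilde O(N^{-1/2}),$$

which is within the tolerance for regularity.

It remains to bound $\Delta$ and $\Delta'$. Suppose $\chi=0$. By Lemma 6(2), Lemma 1 and smoothness, the drift of $q_j-q_k$ is $N^{-2}$ times

$$\lambda\,(q_j-q_k)+\tilde O(\varepsilon+|a_j-a_k|),\qquad\text{where }\lambda=(2be^{-s}+o(1))\ell+O\big(\sqrt{\ell/s}\big).\tag{7}$$

If $\chi=1$, smoothness bounds this drift by $\tilde O(\Sigma)/N^2$. In both cases, by Lemma 6(3) and 6(4), the drift of $q_j'-q_k'$ is $N^{-2}$ times

$$O(\Delta')+\tilde O(\Delta+N^{-1/2}+\varepsilon).\tag{8}$$

Here the at most $2D^2$ synapses into a cell whose reverse is present contribute only $\tilde O(1/N)$.

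The phase $\chi=1$ lasts for a load of $N^{-\alpha/2}$, with growth rate $\tilde O(1)$. Throughout it, Gronwall's inequality gives $\Sigma=\tilde O(N^{-1/2})$.

Afterwards, consider $\Psi=\Delta+N^{-\delta/2}\Delta'$. The contribution of $\Delta'$ to (7) is $\tilde O(N^{-\delta/2})\Psi$. So is the contribution of $\Delta$ to $N^{-\delta/2}$ times (8). Also, $K^{-1/2}$ and $|a_j-a_k|$ are $\tilde O(N^{-1/2})$. Writing sums over presentations as integrals over the load, we obtain

$$\Psi(s)\le\tilde O(N^{-1/2})+\int_0^s\Big((2be^{-\sigma}+o(1))\ell+O\big(\sqrt{\ell/\sigma}\big)\Big)\Psi(\sigma)\,d\sigma .$$

The coefficient integrates to $(2bq(s)+o(1))\ell$, so $\Delta\le\Psi\le N^{-1/2+2bq(s)+o(1)}$. Substituting this in (8) and applying Gronwall's inequality once more gives

$$\Sigma\le N^{-1/2+2bq(s)+o(1)}.\tag{9}$$

This is $o(N^{-\alpha})$ by the choice of $\alpha$. So the weights stay regular w.o.p.

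Fix $\eta<\min\{\alpha,\delta\}$. Part 1 is now Lemma 5. For $\nu<\mu$, the set $A^\nu$ is fixed before presentation $\mu$, and $A^\mu\subseteq T$. Counting gives $|A^\mu\cap A^\nu|=\tilde O(K/N)$. Finally, by Lemma 6(1) and (3), a cell joins each assembly with conditional probability $(1+\tilde O(\Sigma))/N$. The martingale part of its number of assemblies is $\tilde O(\sqrt N)$. This proves part 2. ◀

## 5 Recall

Later presentations strengthen some of the synapses that lead from an old stimulus and its assembly to outside cells. We show that this does not use up the margin created when the assembly was formed.

**Proof (of Theorem 3, part 3).** Fix $\mu$. The symbols $S,q,h,\theta_1,\theta_2,A(1),A^\pm$ refer to the original presentation of $S^\mu$. Let $U=A(1)\cup A^\mu$.

*Interference.* Before that presentation, each cell $j$ had $(2+o(1))(1-q)D$ weak synapses from $S\cup A(1)$. In each later presentation, each of them turns from weak to strong with probability at most $(1+o(1))/N^2$. By counting, w.o.p. at most $2\ln n$ of their presynaptic cells fire in any one later presentation. By Freedman's inequality, w.o.p. at most $(2c+o(1))(1-q)D$ of them are made strong by later presentations. These presentations therefore add at most

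$$(2c+o(1))hu\tag{10}$$

to the input of $j$ from $S\cup A(1)$. Note that $2c<1$.

*The first step.* When $S$ is presented again, the cells of $A(1)$ have input at least $\theta_1+(h-o(1))u$. By (10), the cells outside $U$ have less. So the first set $A'$ to fire consists of $K$ cells of $U$.

We must check that the cells missing from $A'$ are spread out. Let $\xi_i'$ be the new noise, and put

$$Z=\{i\in A^+:\ B(X_i^0+X_i^1)+\xi_i'\le z\}.$$

Choose $z$ so that $\mathsf E|Z|=KN^{-\delta/2}$, given the weights before presentation $\mu$. The set $Z$ is local, so w.o.p. $|Z|\ge\frac12KN^{-\delta/2}$, by the concentration step of Lemma 4. Since $|A^+\setminus A(1)|=\tilde O(\sqrt K)$, Lemma 5 gives $|Z\cap A(1)|>|U|-K$. Every $i\in U$ now has input $B(X_i^0+X_i^1)+\xi_i'$, and only the lowest $|U|-K$ of these cells fail to fire. Hence $A(1)\setminus A'\subseteq Z$.

Lemma 2 and smoothness give $\Pr(i\in Z)=\tilde O(N^{-\delta/2}+\Sigma)/N$ for every $i$. The ideal number of synapses from $Z$ to any cell thus has mean $n^{-\Omega(1)}$. By Lemma 2, the real number is $O(\ln n)$ w.o.p. Together with Lemma 5, this shows that replacing $A(1)$ by $A'$, or by $A^\mu$, changes every input by $o(u)$.

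*The later steps.* The first step changes no weights, because the synapses from $S$ to $U$ are already strong. So are all synapses from $U$ to $A^\mu$. Whether $A'$ or $A^\mu$ fires, each cell of $A^\mu$ therefore receives at least $\theta_2+(h-o(1))u$. By (10), every other cell receives at most $\theta_2+(2c+o(1))hu$. Hence $A^\mu$ fires at step 2, no weight changes, and $A^\mu$ fires at every later step. ◀

## 6 The Critical Load

As $c$ approaches $c^*(b)$, one of the two error terms in Theorem 3 ceases to be polynomially small.

▶ **Theorem 7.** *In the setting of Theorem 3, the following hold with probability $1-o(1)$.*

1. *If $b\le\sqrt2-\frac34$, then $|A^m\setminus A^m(1)|\ge KN^{-(be^{-c}+1-\sqrt2)^2-o(1)}$.*
2. *If $\kappa>\frac12$, there are two cells whose numbers of assemblies differ by at least $N^{1/2+2bq(c)-o(1)}$.*

*Consequently, if $\kappa>\frac12$ and $c\ge c^*(b)$, then for every $\eta>0$ the probability that parts 1 and 2 of Theorem 3 both hold tends to zero.*

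**Proof.** For part 1, condition on regular weights before the last presentation, and fix a small $\epsilon>0$. By (4) and Lemma 4, w.o.p. every cell with

$$1+\epsilon\le x_j\le1+2\epsilon,\qquad y_j(A^+)\le\sqrt2-1-h-3\epsilon$$

lies in $A(1)\setminus A(2)$. The expected number of such cells is $KN^{-(h+1-\sqrt2)^2-O(\epsilon)}$, which tends to infinity. For this event, $\rho_j$ is within a factor $n^{o(1)}$ of the probability. By Lemma 2, joint probabilities for nonadjacent cells therefore factor up to $1+\tilde O(1/N)$. Adjacent pairs contribute a fraction $\tilde O(p)=o(1)$ of the squared mean. Chebyshev's inequality completes this part, since $\epsilon$ is arbitrary.

For part 2, choose cells $j\ne k$ with $a_j=a_k$, by the pigeonhole principle. Let $z_\mu$ be the value of $q_j-q_k$ after $\mu$ presentations. Since $\kappa>\frac12$, (9) gives a constant $\delta'>0$ such that $\varepsilon=\tilde O(N^{-1/2+2bq(s)-\delta'})$ whenever $\chi=0$. Fix a small constant $s_0>0$ with $2bq(s_0)<\delta'/2$, and condition on the history up to $\mu_0=\lceil s_0N^2\rceil$.

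With the predictable rates $\lambda_\nu$ from (7), put

$$\Pi_\mu=\prod_{\mu_0\le\nu<\mu}(1+\lambda_\nu/N^2)=N^{2b(q(s)-q(s_0))+o(1)}.$$

If $\zeta_\nu$ denotes the martingale increment of $z$, then (7) gives

$$\frac{z_\mu}{\Pi_\mu}=z_{\mu_0}+\sum_{\mu_0\le\nu<\mu}\frac{\zeta_\nu}{\Pi_{\nu+1}}+\tilde O(N^{-1/2-\delta'/2}).\tag{11}$$

Each of the two cells fires in a presentation with probability $(1+o(1))/N$, and its fraction then grows by $(1+o(1))e^{-s}/N$. Both fire with probability $\tilde O(N^{-2})$. So $\zeta_\nu=O(1/N)$ has conditional variance $(2+o(1))e^{-2s}/N^3$.

Up to load $2s_0$, the conditional variances of the terms in (11) sum to $(1+o(1))\sigma^2$, where $\sigma^2=e^{-s_0}/(2bN\ell)$. A martingale with this property, and with increments $o(\sigma)$, is asymptotically normal with variance $\sigma^2$ [9, Corollary 3.1]. Whatever the value of $z_{\mu_0}$, the right side of (11) at load $2s_0$ therefore has absolute value at least $N^{-1/2}/\ell$, with probability $1-o(1)$. By Doob's inequality, the later terms change it by at most $N^{-1/2-\Omega(1)}$, again with probability $1-o(1)$. So for $2s_0\le s\le c$ the sign of $z_\mu$ is constant, and

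$$|z_\mu|\ge N^{-1/2+2b(q(s)-q(s_0))-o(1)}.$$

By Lemmas 1 and 6(1), in this range the difference between the two cells' numbers of assemblies has drift $(2b+o(1))\ell z_\mu/N+\tilde O(\varepsilon/N)$. The main terms sum to at least $N^{1/2+2b(q(c)-q(s_0))-o(1)}$ in absolute value. The errors sum to $\tilde O(N^{1/2+2bq(c)-\delta'})$. The earlier presentations and the martingale part contribute $\tilde O(N^{1/2+2bq(2s_0)})$. For small $s_0$ the main terms dominate. Since $s_0$ can be arbitrarily small, part 2 follows.

For the last statement, apply these bounds at a load just below $c^*(b)$. As that load tends to $c^*(b)$, the exponent in part 1 tends to $0$ if $b\le\sqrt2-\frac34$, and the exponent in part 2 tends to $1$ if $b\ge\sqrt2-\frac34$. ◀

## 7 Discussion and Further Research

In the sparse regime studied here, the mechanism of [11] keeps working until a constant fraction of all synapses is saturated, about $38\%$ for the best ceiling. Each presentation uses up a fraction $\Theta(N^{-2})$ of the synapses, so no area has room for more than $O(N^2)$ presentations of this kind. A high ceiling helps a single assembly to form, but for large constant $b$ it lowers the critical load to about $1/(4b)$.

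Theorem 7 concerns polynomial error bounds. It does not show that the area is useless beyond $c^*(b)$, and we leave the behavior there open. Our assumptions are also narrower than those of [11] in several respects. We do not treat dense connectivity, $K<\sqrt n$, stimuli of other sizes, or synapses with intermediate weights. The case $Kp=\Theta(\ln n)$ would be especially interesting, since it is closest to the biological values quoted in [11]. Finally, how many associations between stored assemblies can be added before recall fails?

## Appendix

**Proof of Lemma 2.** Let $A\subseteq A_\theta$ with $\theta$ admissible. We begin with two observations.

(a) W.o.p. no two memory cells share more than $\ln n$ active sensory in-neighbors. Indeed, they share at most $2D^2$ sensory in-neighbors, each active with probability $1/N$.

(b) For admissible $\theta'$ and fixed $k$, any $k$ given cells all lie in $A_{\theta'}$ with probability $\tilde O(N^{-k})$. This remains true if $k$ given sensory cells are conditioned to be active. Indeed, by (a), deleting the shared and the conditioned sensory cells changes each input by $o(u)$. The remaining inputs are independent, and (1) applies.

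Let $R$ be the set of memory cells outside $F$ that project to $F$, so $|R|=\tilde O(N)$. First expose the states of the sensory cells of $F$ and the noises of its memory cells. Next expose, one at a time, the other sensory in-neighbors of $F$. Finally expose, one at a time, the indicators of $i\in A$ for $i\in R$. Let $H_i$ be the information exposed before $i$, and put $p_i=\Pr(i\in A\mid H_i)$. The main step is to show that w.o.p.

$$\sum_{i\in R}|p_i-\pi_i|=\tilde O(1/N).\tag{12}$$

*Conditioning on more.* Fix $i\in R$. Call $i'\in R\setminus\{i\}$ *close* if $I_{i'}$, computed without the sensory in-neighbors of $i$, exceeds $\theta-B\ln n$. Let $Q_i$ consist of the sensory in-neighbors of $i$ that lie in $F$, project to $F$, or project to a close cell. This set is determined without looking at the in-neighbors of $i$.

Let $\mathcal G_i$ reveal everything except the noise of $i$ and the states of its sensory in-neighbors outside $Q_i$. Given $\mathcal G_i$, these variables keep their original independent laws. Put $g_i=\Pr(i\in A\mid\mathcal G_i)$.

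The membership of close cells in $A$ is determined by $\mathcal G_i$. Under (a), the other cells of $R\setminus\{i\}$ are outside $A$. So $H_i$ agrees w.o.p. with a $\mathcal G_i$-measurable variable. It follows that $\mathsf E[(\mathbf 1_{i\in A}-g_i)\phi(H_i)]$ is negligible, uniformly over functions $|\phi|\le1$. Hence

$$\mathsf E\big|p_i-\mathsf E[g_i\mid H_i]\big|\ \text{ is negligible.}\tag{13}$$

*Estimating $g_i$.* All close cells lie in $R'=R\cap A_{\theta-B\ln n}$. By (b) and counting, w.o.p. $|R'|=\tilde O(1)$, and so $|Q_i|=\tilde O(1)$. If no cell of $Q_i$ is active, then $|g_i-\pi_i|=\tilde O(N^{-2})$. Indeed, silencing a fixed set of $\tilde O(1)$ sensory cells affects the event $i\in A$ only if one of them was active and $I_i>\theta$.

Only $\tilde O(1)$ cells $i$ have an active cell in $Q_i$, w.o.p. To see this, note that $\tilde O(1)$ active sensory cells lie in $F$ or project to $F\cup R'$. Each has at most $2D^2|F|$ out-neighbors in $R$, by the bound on paths of length two.

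Moreover, w.o.p. no $Q_i$ contains more than $\ln^2n$ active cells. Otherwise, by (a), for every fixed $k$ there would be distinct active in-neighbors $v_1,\dots,v_k$ of $i$ that project to distinct cells $i_1,\dots,i_k$ of $R'\setminus\{i\}$. There are at most $(2D^2|R|)^k=\tilde O(N^k)$ such configurations. By (b), each has probability $\tilde O(N^{-2k})$, and $k$ is arbitrary. Since $\ln^2n=o(u)$, we conclude that w.o.p. $g_i=\tilde O(1/N)$ for all $i$.

Together these estimates give $\sum_i|g_i-\pi_i|=\tilde O(1/N)$ w.o.p., and hence in $L^k$ for every fixed $k$. For nonnegative variables $Z_i$, a filtration $(H_i)$ and $k\ge1$, one has $\|\sum_i\mathsf E[Z_i\mid H_i]\|_k\le C_k\|\sum_iZ_i\|_k$ [2, Lemma 16.1]. Apply this with $Z_i=|g_i-\pi_i|$. With (13) and Markov's inequality, it proves (12).

*Embedding.* We finish with the standard representation by time-changed Poisson processes (see [6]). Divide the exposed cells outside $F$ into classes. Cells that project to several members of $F$ form one exceptional class, of size $\tilde O(1)$. The others are classified by the member of $F$ they project to, and by which of its four counts they contribute to. Give each class an independent Poisson process of rate 1.

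Generate the exposure sequence as follows. A cell with conditional probability $p_i$ (equal to $1/N$ for a sensory cell) takes the next unused interval of length $-\ln(1-p_i)$ in the process of its class. Its indicator is 1 if that interval contains a point. This reproduces the correct law. Define each ideal count as the number of points of its process between 0 and its ideal mean. The ideal profiles are then independent.

By (12), there is a deterministic $w=\tilde O(1/N)$ such that, w.o.p., every interval has length at most $w$, the exceptional class uses length at most $w$, and every other class uses a length within $w$ of its ideal mean. Each real count then differs from its ideal count by at most the number of *defects*. A defect is a point within $w$ of the ideal mean of its class, a pair of points below that mean and within $w$ of each other, or a point of the exceptional process in $[0,w]$.

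There are $O(1)$ processes, and all means are $\tilde O(1)$. So the expected number of defects is $\tilde O(1/N)$. There are also at most $\ln n$ of them w.o.p., since $k$ gaps shorter than $w$, or $k$ points in the short end intervals, occur with probability $\tilde O(N^{-k})$.

Up to a negligible event, the real and ideal events therefore differ only if there is a defect and every ideal profile is within $\ln n$ of $\mathcal E_j$ in each count. By the Mecke formula, conditioning a Poisson process to have one or two given points just adds these points to an independent copy. Summing over the possible defects bounds the probability of this event by $\tilde O(1/N)\prod_j\rho_j(\mathcal E_j)$. ◀
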